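# Staleness Bounds for Distributed Articulation Point Identification in Networks That Never Stop Changing

Claude

*Autonomous unpublished manuscript*

**Abstract.** How out of date must a node's knowledge of its articulation point (AP) status be if the topology never settles? We consider synchronous, always connected networks with $n$ nodes, $B$-bit messages, at most $c$ edge changes per round, and a known bound $D$ on the flooding time. For $B$ at least a suitable multiple of $\log n$, we give a deterministic algorithm whose output is always correct for a topology at most $O(\lambda(D+cD^2\log n/B))$ rounds old. Here $\lambda=O(\log n)$, and $\lambda$ is constant when $D=n^{\Omega(1)}$. We prove a matching deterministic lower bound for $c\ge1$, $D=n^{\Omega(1)}$ and $c^2D^3\le n$. In this range, with logarithmic messages, one change per round raises the optimal delay from $\Theta(D)$ to $\Theta(D^2)$, and randomization saves at most a logarithmic factor.

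## 1. Introduction

### 1.1 Motivation and Literature Review

An *articulation point* (AP) is a node whose removal disconnects the network. APs are the single points of failure of a system, and a network whose links come and go has to keep track of them.

Xie et al. (2025) address this task with maximum consensus. Their nodes hold distance vectors with $n$ entries, repair them by propagating change flags, and read their AP status from the result. The guarantee applies once the topology has been unchanged for $2n$ rounds. If some link changes in every round, such an interval never occurs, and every algorithm lags behind the network. This paper asks how large the lag has to be.

The static problem with logarithmic messages is well understood. Thurimella (1997) gave a deterministic sublinear-time algorithm, and Métivier et al. (2015) gave an $O(n)$-round algorithm with constant-size messages. On a graph of diameter $D$ and maximum degree $\Delta$, randomized algorithms take $O(D+\Delta/\log n)$ rounds (Pritchard and Thurimella, 2011) or $D\,\mathrm{polylog}\,n$ rounds (Parter and Petruschka, 2022). These methods rely on a spanning tree that survives the computation. Repairing the tree does not obviously help, because more links fail during each repair.

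Dynamic biconnectivity has mostly been studied for centralized data structures (Holm et al., 2025). Distributed algorithms that tolerate changes in every round are known for counting and dissemination (Kuhn et al., 2010), and for locally checkable problems such as coloring (Bamberger et al., 2019; Censor-Hillel et al., 2020). We know of no earlier bounds relating the age of AP information to the rate of change and the bandwidth.

### 1.2 Statement of Contributions

The model is defined in Section 2.2. The contributions are twofold.

- We give a deterministic algorithm that finds the APs of a snapshot while the network keeps changing (Theorem 2). It needs no quiet period. With logarithmic messages, its delay is $O(\lambda(D+cD^2))$.
- We prove lower bounds for all algorithms (Theorem 3). They determine the optimal deterministic delay up to constants when $c\ge1$, $D=n^{\Omega(1)}$ and $c^2D^3\le n$. They are within $O(\log^2n)$ of optimal, also for randomized algorithms, when $c\geq1$, $720\le D\le n$ and $c^2D^3\le nB$.

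The algorithm uses the spanning forest for a fixed short time and never repairs it. Everything left unresolved is reduced to a number of facts proportional to the number of changes in that time. These facts are then flooded, which further changes cannot disrupt.

Several ingredients are borrowed. Parter and Petruschka (2022) let a node merge the subtrees below it in Borůvka phases, and they also use the heavy–light decomposition of Sleator and Tarjan (1983). Lemma 1 adapts the edge filtering of Garay et al. (1998). Compressing a graph around its changing nodes is familiar from offline dynamic algorithms (Peng et al., 2019). The lower bound uses long paths and a moving simulation frontier, as in Peleg and Rubinovich (2000) and Das Sarma et al. (2012). Yu et al. (2018) use such simulations in dynamic networks.

## 2. Problem Formulation

### 2.1 Notation and Graph Theory

The node set is $\mathcal V=\{1,\dots,n\}$, and logarithms are to base 2. The graph $\mathcal G-v$ is obtained from $\mathcal G$ by deleting node $v$. For a rooted forest $F$, let $F_x$ be the subtree consisting of $x$ and its descendants.

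The *greedy basis* of a set in an ordered matroid is found by scanning the set in increasing order and keeping each element that is independent of those already kept.

### 2.2 Problem Settings

The network is a sequence of connected undirected graphs $\mathcal G[t]=(\mathcal V,\mathcal E[t])$, $t=0,1,\dots$, called *snapshots*. In round $t$, each node learns the IDs of its current neighbors. It then exchanges a $B$-bit message with each of them and sets an output bit. Messages to different neighbors may differ. Nodes know $n$, $D$ and the round number. The sequence is arbitrary subject to two conditions.

1. **Churn $c$.** Consecutive snapshots differ in at most $c$ edges.
2. **Flooding time $D$.** A value flooded from any node, starting in any round, reaches all nodes within $D$ rounds.

Thus $D$ bounds the convergence time of scalar maximum consensus. In a static network the flooding time is the diameter.

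An algorithm has **staleness $L$** if, on every such sequence, for every node $v$ and every $t\ge L$, the output of $v$ in round $t$ is its AP status in some snapshot $\mathcal G[\tau]$ with $t-L\le\tau\le t$. A randomized algorithm must achieve this with probability at least $2/3$ for each fixed sequence, node and round.

### 2.3 Preliminaries on Distributed Consensus

Our messages consist of *records*. Each has at most $\beta\log n$ bits, where $\beta$ is an absolute constant. In Sections 3 and 4 we assume $B\ge\beta\log n$, so a message holds $b=\lfloor B/(\beta\log n)\rfloor\ge1$ records.

**Lemma 1.** *Suppose all nodes know an ordered matroid whose elements are records, and each node holds some of its elements. If their union has rank $k$, then within $D(\lfloor k/b\rfloor+1)$ rounds all nodes can learn its greedy basis and stop simultaneously. They need not know $k$.*

*Proof.* See Appendix A.

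We use three cases. The free matroid collects all records. A partition matroid finds the minimum or maximum value for each key. A graphic matroid finds a spanning forest.

## 3. Local Aggregation Mechanism for Time-Varying Networks

We describe one execution. It starts in round 0 and determines the APs of $\mathcal G=\mathcal G[0]$. Its first part, the *local stage*, follows a fixed schedule of $H$ rounds.

An edge of $\mathcal G$ is *intact* in round $t$ if it belongs to all of $\mathcal G[0],\dots,\mathcal G[t]$. Except for the initial flood, the local stage uses only intact edges, and messages scheduled on other edges are dropped. A node is *touched* if its neighbor set changes during the local stage. In particular,

$$\text{an edge of }\mathcal G\text{ with an untouched end stays intact throughout the local stage.}\tag{1}$$

### 3.1 Forest Construction

Node 1 has level $\mathrm{lev}(1)=0$ and floods a message for $D$ rounds. A node $x$ first reached in round $t$ sets $\mathrm{lev}(x)=t+1$ and picks one of the senders as its tentative parent.

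Next, the nodes of levels $D,\dots,1$ act in turn. Each sends its tentative parent its *size*, defined as one plus the sum of the sizes it has received.

Then the nodes of levels $0,\dots,D$ act in turn. A node $x$ that has received no interval becomes a root and takes the integer interval $[1,\mathrm{size}(x)]$. Every node then sends an interval of length $\mathrm{size}(w)$, together with the ID of its root, to each node $w$ whose size it received. These are disjoint subintervals of its own interval that avoid its first point.

Let $F\subseteq\mathcal G$ be the forest of edges on which intervals were delivered. Levels increase strictly from parent to child, and every root other than node 1 is touched.

A child $w$ of $v$ is *heavy* if $\mathrm{size}(w)>\mathrm{size}(v)/2$, and *light* otherwise. A node has at most one heavy child. The *index* of $x$ is the number of light nodes on the path from its root to $x$. It is sent down with the intervals and is at most $\min\{D,\log n\}$.

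The *label* of a node consists of its ID, root, interval, level and index. The labels of $x$ and $y$ determine whether $y\in F_x$, and each node knows the labels of its children. In one more round, neighbors exchange labels.

### 3.2 Subtree Grouping Strategy

Put

$$q=\Big\lceil\frac{D}{\log n}\Big\rceil,\qquad \lambda=\Big\lceil\frac{\log n}{\log(q+1)}\Big\rceil .\tag{2}$$

Always $\lambda\le\lceil\log n\rceil$, and $\lambda=O(1)$ if $D\ge n^\gamma$ for a fixed $\gamma>0$.

Each node $v$ partitions its children into *groups*, initially singletons. A group is named by its smallest ID. All nodes run $\lambda$ phases in parallel, each with three steps.

**(a) Downcast.** For each child $w$, node $v$ sends a record down to all of $F_w$. It contains the labels of $v$ and $w$ and the name of the group of $w$. A node of level $l$ sends the record that originates at level $j$ in round $l+j$ of this step.

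**(b) Exchange.** Suppose $x\in F_w$ has just received this record. It passes the record to every neighbor in $F_v\setminus(F_w\cup\{v\})$. It *hears* a name for $v$ if it is passed a record of $v$ whose group name differs from that of $w$.

**(c) Upcast.** For each light child $w$ of $v$, the names heard for $v$ in $F_w$ travel up to $v$. Let $j$ be the index of $w$. Each $x\in F_w$ has $q$ slots for this purpose, the $i$-th in round $D-\mathrm{lev}(x)+(j-1)q+i$ of this step. In each slot it sends its parent the smallest such name that it holds and has not yet sent. Finally, $v$ merges the group of $w$ with every group whose name $w$ delivered.

**Lemma 2.** *After the last phase, the following hold for every node $v$.*

1. *The subtrees of the children in one group lie in one component of $\mathcal G-v$.*
2. *Let an edge $xy$ join the subtrees of two children of $v$. If this edge and the tree paths from $v$ to $x$ and $y$ are still intact, the two children belong to the same group.*

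*Proof.* See Appendix B.

### 3.3 Exit Collection

Steps (a) and (b) are run once more. Suppose $x\in F_w$ receives the record of $v$ in this run. An *exit of $x$ for $v$* is a neighbor $y\notin F_w\cup\{v\}$ of $x$ in $\mathcal G$ whose label $x$ has received and which did not pass it a record of $v$ in this run. The exit is *upper* if it lies in the tree of $v$ but outside $F_v$.

Each node $z$ that received the record of $v$ in this run stores a set $X_z(v)$ of labels. The set consists of its own exits for $v$ and the exits for $v$ sent by its children. If the set is nonempty, $z$ sends one member to its parent, choosing an upper exit if there is one. It does so in round $D-\mathrm{lev}(z)+\mathrm{lev}(v)$ of this step, which is after its children's turn.

Thus $v$ obtains at most one exit $\eta(w)$ from each child $w$. By construction,

$$\text{each member of }X_z(v)\text{ differs from }v\text{ and has a }\mathcal G\text{-neighbor in }F_z.\tag{3}$$

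This ends the local stage. The exits that were not forwarded stay where they are stored, and are used in Section 4.2.

## 4. Distributed AP Identification in Time-Varying Networks

The *global stage* consists of five calls to Lemma 1, denoted G1–G5. It does not require any edge of $\mathcal G$ to survive.

### 4.1 Skeleton Construction

**G1.** Node 1 and the touched nodes announce their labels. By (1), every node now knows the labels of all its neighbors in $\mathcal G$.

**G2.** Regard each edge of $\mathcal G$ between two trees of $F$ as an edge between their roots, recorded by the labels of its ends. The nodes compute a spanning tree of this multigraph. Call its edges *connectors*. Together with $F$ they form a spanning tree $T$ of $\mathcal G$.

A node is *marked* if it is node 1, is touched, or is an end of a connector. The *skeleton* $S$ consists of the marked nodes and their ancestors in $F$. A *junction* is a node that is marked or has at least two children in $S$. Each node can tell which of itself and its children lie in $S$.

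**G3.** The junctions announce their own labels and those of their children in $S$.

A component of $T-v$ that meets $S$ is a *branch* of $v$. Every other component is a subtree $F_w$ of a child $w\notin S$, and is called *free*. Free subtrees contain no touched node. There are three kinds of nodes.

- A node outside $S$ has one branch.
- A junction has one branch for each of its $T$-neighbors in $S$.
- Every other node of $S$ has an *upper* branch, containing its parent, and a *lower* branch, containing its only child in $S$.

Nodes of the third kind form maximal vertical paths, called *chains*. Consider a chain with top node $a$, and let $a'$ be the junction just below it. Its *region* is $R=F_a\setminus F_{a'}$, which contains no marked node. The forest $T-R$ has two components: $U^+$, containing the parent of $a$, and $U^-$, containing $a'$.

For $x\in R$, let $\pi(x)$ be the lowest node of the chain with $x\in F_{\pi(x)}$, and put $h(x)=\mathrm{lev}(\pi(x))$. Node $x$ knows the label of $\pi(x)$, since by (1) it received the records of all its proper ancestors in $R$.

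Given the label of any node $y$, every node can now locate $y$ relative to any junction or region. Within one tree of $F$, this is an interval comparison. If $y$ lies in another tree, one first finds the connector through which the $T$-path from $y$ enters the relevant tree. In the same way, each node $v$ can locate $y$ among the components of $T-v$.

### 4.2 Identification Criterion and Biconnectivity Check

**G4.** A node submits a link between two branches of a junction $v$ in either of two cases:

- it is an end of an edge of $\mathcal G$ that joins those branches;
- it is a node $z$ whose set $X_z(v)$ meets both branches.

The nodes compute a spanning forest of these links, on the set of all pairs (junction, branch).

**G5.** For each chain, the nodes compute two numbers. The number $h^+$ is the maximum of

- $h(x)$, over edges $xy$ of $\mathcal G$ with $x\in R$ and $y\in U^+$;
- $\infty$, if some edge of $\mathcal G$ joins $U^+$ to $U^-$.

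The number $h^-$ is the minimum of

- $h(x)$, over edges $xy$ of $\mathcal G$ with $x\in R$ and $y\in U^-$;
- $h(z)-\frac12$, over nodes $z\in R\setminus S$ for which $X_z(\pi(z))$ meets both $U^-$ and the upper branch of $\pi(z)$.

Each candidate value is known to an end of the edge concerned, or to $z$.

Finally, each node $v$ builds a graph $\Gamma_v$ whose vertices are the components of $T-v$. It joins:

- **R1.** the components of any two children in the same group;
- **R2.** the component of each child $w$ to that of $\eta(w)$, if $\eta(w)$ exists;
- **R3.** the branches linked in the forest of G4, if $v$ is a junction;
- **R4.** its two branches, if $v$ lies on a chain and $\mathrm{lev}(v)<h^+$ or $\mathrm{lev}(v)>h^-$.

**Theorem 1 (Identification Criterion).** *Two components of $T-v$ are connected in $\Gamma_v$ if and only if they lie in the same component of $\mathcal G-v$. Hence $v$ is an AP of $\mathcal G$ if and only if $\Gamma_v$ is disconnected.*

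*Proof.* See Appendix C.

One further flood tells every node whether $\mathcal G$ has any AP, and so whether it is biconnected.

### 4.3 Algorithm and Analysis

> **Algorithm 1.** Continuous AP identification at node $v$. Repeat forever:
> 1. Store the current neighbor set, which fixes the snapshot $\mathcal G$.
> 2. Run the local stage of Section 3.
> 3. Run G1–G5.
> 4. Set the output to "AP" if and only if $\Gamma_v$ is disconnected.

**Theorem 2 (Staleness under Churn).** *Let $B\ge\beta\log n$. Algorithm 1 is deterministic, does not need to know $c$, and has staleness*

$$O\Big(\lambda D+\frac{D\log n}{B}\min\{n,\lambda cD\}\Big).$$

*In every round, the outputs of all nodes refer to the same snapshot.*

*Proof.* See Appendix D.

**Remark 1.** For $c=0$ and logarithmic messages, one execution finds all APs deterministically in $O(D\log n)$ rounds, and in $O(D)$ rounds when $D=n^{\Omega(1)}$.

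## 5. Fundamental Limits on Staleness

**Theorem 3 (Lower Bounds).** *Let $c\ge1$, $B\ge1$ and $720\le D\le n$ be integers.*

1. *Every algorithm, deterministic or randomized, has staleness*
$$\Omega\big(D+\min\{cD^2/B,\ \sqrt{nD/B}\}\big).$$
2. *If $c^2D^3\log(cD)\le nB$, every deterministic algorithm has staleness*
$$\Omega\big(D+cD^2\log(cD)/B\big).$$

*Both bounds hold even if every snapshot has diameter at most $D$, the nodes know $c$ and $\mathcal G[0]$, and any fixed warm-up period is allowed. The first also allows shared randomness.*

*Proof.* See Appendix E.

In the proof, the status of one node depends on $\Theta(cD)$ long parallel paths, which are cut before any information can cross them. Fresh copies of the paths replace the old ones, so the status never changes and no snapshot is easier than the others. The two sides can communicate only once every $\Theta(D)$ rounds.

Combining Theorems 2 and 3 gives the main result.

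**Corollary 1.** *Fix $\gamma>0$ and let $n$ be sufficiently large. If $c\ge1$, $D\ge n^\gamma$, $c^2D^3\le n$ and $B\ge\beta\log n$, the optimal staleness of deterministic algorithms is*

$$\Theta\Big(D+\frac{cD^2\log n}{B}\Big),$$

*with constants depending only on $\gamma$. Randomization improves it by at most a factor $O(\log n)$.*

More generally, suppose $c\ge1$, $720\le D\le n$, $c^2D^3\le nB$ and $B\ge\beta\log n$. Then Theorem 2 and Theorem 3(1) differ by a factor $O(\log^2n)$.

**Example 1.** Take $D=\lfloor n^{1/3}\rfloor$ and $B=\lceil\beta\log n\rceil$. A static network finds its APs in $\Theta(n^{1/3})$ rounds. With one edge change per round, the optimal deterministic staleness is $\Theta(n^{2/3})$. To bring it back to $O(D)$, messages of $\Theta(n^{1/3}\log n)$ bits are necessary and sufficient.

## 6. Conclusion

APs can be tracked without any quiet period. In the range of Corollary 1, the unavoidable delay is $\Theta(D+cD^2\log n/B)$ for deterministic algorithms.

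The bounds do not match when $c^2D^3$ is much larger than $nB$, and we do not know the optimal staleness there. We also do not know whether the factor $\lambda$ is needed for small $D$. Algorithm 1 announces some edges of the network and makes no claim of topology privacy.

## Appendix A. Proof of Lemma 1

Let $Z$ be the union. The nodes work in batches of $D$ rounds. Suppose that at the start of a batch they agree on an initial segment $J$ of the greedy basis of $Z$, and let $e_1<e_2<\cdots$ be its remaining elements.

In each round, every node extends $J$ greedily using all the elements it holds or has received. It sends the first $b$ added elements to its neighbors.

Every element of $Z$ smaller than $e_i$ is spanned by $J\cup\{e_1,\dots,e_{i-1}\}$. Hence a node holding $e_i$ adds it, and adds at most $i-1$ elements before it. So for $i\le b$, the element $e_i$ is forwarded by every node that holds it, and it reaches all nodes within the batch.

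At the end of the batch, every node's greedy extension therefore begins with $e_1,\dots,e_b$, and these are appended to $J$. If fewer than $b$ elements remained, all nodes see this and stop. ∎

## Appendix B. Proof of Lemma 2

Groups are merged only because of an edge of $\mathcal G$ between their subtrees. This proves part 1.

For part 2, we first establish a property of step (c). Suppose $x\in F_w$ hears a name $\nu$ for $v$, the child $w$ is light, and the path from $x$ to $v$ is intact throughout the phase. We claim that $w$ delivers either $\nu$ or $q$ distinct names.

We show that, by its $i$-th slot, each node on the path from $x$ to $w$ has sent either $\nu$ or $i$ distinct names smaller than $\nu$. Use induction along the path and on $i$. A node's $i$-th slot comes after the $i$-th slot of its child. So at that slot it holds $\nu$ or $i$ smaller names. If it has not yet sent $\nu$, it has sent exactly $i-1$ names, and therefore holds an unsent name that is at most $\nu$. This proves the claim.

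Call an edge $xy$ between two child subtrees of $v$ *$p$-durable* if it and the tree paths from $v$ to $x$ and $y$ are intact at the end of phase $p$. Phase 0 means the forest construction. Any name heard in phase $p+1$ crosses a $p$-durable edge, because both ends of that edge received records from $v$ in phase $p+1$.

We prove the following by induction on $p$. *After phase $p$, a group that has no heavy child and is joined to another group by a $p$-durable edge has at least $(q+1)^p$ members.*

The case $p=0$ is trivial. Let $Q$ be such a group after phase $p+1$. Let $xy$ be a $(p+1)$-durable edge leaving it, with $x\in F_w$ and $w\in Q$.

In phase $p+1$, node $x$ heard the name of the group on the side of $y$. This name was not delivered by $w$, since otherwise the groups would have merged. By the claim, $w$ delivered $q$ distinct names.

These $q$ old groups and the old group of $w$ are all contained in $Q$, so none has a heavy child. Each was joined to another old group by a $p$-durable edge. Hence $|Q|\ge(q+1)(q+1)^p$.

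Finally, suppose a $\lambda$-durable edge joins two distinct final groups. One of them has no heavy child, so it has at least $(q+1)^\lambda\ge n$ members. This is impossible. ∎

## Appendix C. Proof of Theorem 1

**Every edge of $\Gamma_v$ is valid.** We check that each rule joins components of $T-v$ that are connected in $\mathcal G-v$.

For R1 this is Lemma 2(1). For R2 and R3 it follows from (3) and the definitions, since $F_z$ is connected and avoids $v$ whenever $z$ is a proper descendant of $v$.

For R4, the upper branch of $v$ consists of $U^+$ and the nodes $x\in R$ with $h(x)<\mathrm{lev}(v)$. The lower branch consists of $U^-$ and the nodes $x\in R$ with $h(x)>\mathrm{lev}(v)$. So if a value submitted for an edge triggers R4, that edge joins the two branches.

Suppose instead that $\mathrm{lev}(v)>h(z)-\frac12$ for a submitting node $z$. If $v=\pi(z)$, then $F_z$ is adjacent to both branches by (3). Otherwise $F_z$ lies in the upper branch and is adjacent to $U^-$, again by (3).

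**No connection is missed.** Let $xy$ be an edge of $\mathcal G-v$ whose ends lie in different components of $T-v$. We show that these components are connected in $\Gamma_v$.

*Case 1: both components are free.* By (1), the edge and both tree paths from $v$ are intact. Lemma 2(2) and R1 apply.

*Case 2: both components are branches.* If $v$ is a junction, the link was submitted in G4. The spanning forest preserves connectivity, so R3 applies.

Otherwise $v$ lies on a chain. Let $x$ be in the lower branch and $y$ in the upper branch. There are three possibilities.

- If $y\in U^+$, then $h^+>\mathrm{lev}(v)$, and R4 applies.
- If $y\in R$ and $x\in U^-$, then $h^-\le h(y)<\mathrm{lev}(v)$, and R4 applies.
- If $x,y\in R$, then $xy$ and the path from $v$ to $x$ are intact by (1). So $y$ is an upper exit of $x$ for $v$. Every node on the path forwards an upper exit, so the child of $v$ in $S$ delivers one. Upper exits lie in the upper branch, and R2 applies.

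*Case 3: $x$ lies in a free subtree $F_w$, and $y$ lies in a branch.* By (1), all nodes of $F_w$ receive the last record of $v$ and know their neighbors' labels. Also, all their messages are delivered.

Suppose $y$ is not an exit of $x$ for $v$. Then $y$ passed $x$ a record of $v$ in the last exchange. The edge $xy$ is therefore $\lambda$-durable, and R1 applies.

Now suppose $y$ is an exit. Every exit for $v$ of a node of $F_w$ lies in a branch, because a neighbor in another free subtree would have passed on the record of $v$.

Consider the sets $X_z(v)$ as $z$ runs along the path from $x$ to $w$. The first contains $y$, consecutive sets intersect, and the last contains $\eta(w)$. By R2, it suffices to connect the branches of $y$ and $\eta(w)$. There is nothing to prove if these coincide, which is always the case when $v\notin S$.

If $v$ is a junction, the branches met by any one set $X_z(v)$ were linked in G4. Since consecutive sets intersect, R3 gives the required connection.

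If $v$ lies on a chain and the two branches differ, some set $X_z(v)$ on the path meets both. Its member in the lower branch cannot lie in $R$: by (1), such a node would have received the record of $v$ and passed it on. So this member lies in $U^-$. Since $z\notin S$ and $\pi(z)=v$, we obtain $h^-\le\mathrm{lev}(v)-\frac12$, and R4 applies. ∎

## Appendix D. Proof of Theorem 2

The forest construction, each downcast and the exit collection take $O(D)$ rounds. An upcast takes at most $D+q\min\{D,\log n\}\le3D$ rounds.

These schedules send at most one record in each direction of an edge per round. In an exchange, this is because the only record passed along $xy$ in a given direction is that of the lowest common ancestor of $x$ and $y$. Hence $H=O(\lambda D)$.

At most $2cH$ nodes are touched. There are fewer connectors than roots, and every root except node 1 is touched. So the number of marked nodes is

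$$m=O(1+\min\{n,cH\}).$$

Every leaf of $F[S]$ is marked, so there are at most $2m$ junctions. Each child in $S$ of a junction leads down to a different next junction. Thus there are $O(m)$ such children, $O(m)$ chains, and $O(m)$ pairs (junction, branch).

A branch can be named by a child, by a connector, or as the parent's branch, so all submissions are records. All five calls to Lemma 1 therefore have rank $O(m)$.

Consequently, all nodes finish an execution simultaneously, after at most $L_0=O(\lambda D+Dm/b)$ rounds. By Theorem 1, their outputs are correct for the snapshot at its start. In any round $t\ge L_0$, the last completed execution started no earlier than round $t-2L_0$. Since $b=\Theta(B/\log n)$, the bound follows. ∎

## Appendix E. Proof of Theorem 3

**The term $D$.** Put $\rho=\lfloor D/4\rfloor$. Take a cycle of length $2\rho+1$ through a node $v$, and attach all remaining nodes as leaves to one neighbor of $v$. Compare this static network with the one in which the edge opposite $v$ is deleted in a late round $t_0$.

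Both networks are admissible. From round $t_0$ on, $v$ is an AP only in the second. Yet it receives identically distributed messages in both through round $t_0+\rho-2$. So the staleness is at least $\rho-1$.

**A communication problem.** Alice and Bob each hold a forest on $\{0,\dots,s\}$, and must decide whether the union of the two forests is connected. This takes at least $\chi(s)$ bits, where, for an absolute constant $0<\kappa\le1$:

- $\chi(s)=\kappa s\log s$ for deterministic protocols. This is the bound for deciding whether the join of two partitions has a single block (Hajnal et al., 1988).
- $\chi(s)=\kappa s$ for public-coin protocols with error $1/3$. This is the bound for disjointness of two subsets of $\{1,\dots,s\}$ (Kalyanasundaram and Schnitger, 1992). For the reduction, each player joins $i$ to $0$ exactly when $i$ is not in that player's set.

**The network.** Put $\ell=\lfloor D/30\rfloor\ge24$ and $r=7\ell$. Let $s,K\geq1$ be integers with

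$$s\le c\ell/24,\qquad 34Ks\ell\le n.\tag{4}$$

There are four special nodes $v,u_0,u_A,u_B$, and $K$ *gadgets*. A gadget consists of paths $P_0,\dots,P_s$, each with $2r+1$ nodes. Each path has a *middle* node and a left and a right *half*, with $r$ nodes each. By (4) there are enough nodes. The unused ones are leaves attached to $u_0$.

Besides the path edges, the initial graph has the following edges.

- Node $v$ is permanently adjacent to $u_0$ and to the middles of $P_1,\dots,P_s$ in every gadget.
- Node $u_0$ is permanently adjacent to the middle of every $P_0$.
- *Support edges* join $u_0$ to the middles of $P_1,\dots,P_s$ in every gadget.
- In gadget 1, the left end of $P_0$ is adjacent to $u_A$, and its right end to $u_B$.

Time is divided into epochs of $\ell$ rounds. In every epoch, the edge $u_0u_A$ is present in the first round only, and $u_0u_B$ in the third round only. Call these edges *pulses*.

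After an arbitrarily long warm-up containing only pulses come epochs $1,\dots,K+2$. Gadget $g$ performs stage $j$ of the following table in epoch $g+j-1$.

| Stage | Action | Changes |
|---|---|---|
| 1 | Join the left and right ends of $P_0$ to $u_A$ and $u_B$, if not already joined. Insert Alice's forest on the left ends and Bob's forest on the right ends. | $\le2s+2$ |
| 2 | Delete the support edges. | $s$ |
| 3 | Do nothing. | $0$ |
| 4 | Restore the support edges. | $s$ |
| 5 | Join the left ends of $P_1,\dots,P_s$ to $u_A$ and their right ends to $u_B$. | $2s$ |
| 6 | Delete both path edges at every middle. | $2s+2$ |

After epoch $K+2$, only the pulses continue.

**The network is admissible.** The first four rounds of each epoch are reserved for inserting and deleting the pulses. The other changes in an epoch number at most $8s+4\le c(\ell-4)$, by (4). Assign them to the remaining rounds, at most $c$ per round, by a schedule that does not depend on the inputs. Slots reserved for forest edges may stay unused. So the churn is at most $c$.

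At all times, some gadget has an uncut $P_0$ joined to both $u_A$ and $u_B$. Every middle is within two permanent edges of $u_0$. Every half is attached to its middle, or to $u_A$ or $u_B$. Therefore each snapshot is connected, with every node within distance $2r+2$ of $u_0$. Its diameter is at most $4r+4\le D$.

A value flooded from a node of a half covers that half within $r$ rounds, using permanent edges. One round later it has reached a middle, $u_A$ or $u_B$. Within $\ell$ more rounds it reaches $u_0$, through permanent edges or a pulse. The same steps in reverse carry it from $u_0$ to every node. So the flooding time is at most $2(r+\ell+1)\le D$.

**The status of $v$.** Suppose the union of the forests is connected. A gadget that lacks a support edge is in stage 2, 3 or 4. It then contains both forests and has uncut paths, so it is connected to $u_0$ through $P_0$ without using $v$. In every other gadget, all middles are adjacent to $u_0$, and every half is attached to its middle or to $u_A$ or $u_B$. These last two nodes reach $u_0$ through an uncut $P_0$. Hence $v$ is never an AP.

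Suppose the union is disconnected. In each of the epochs $3,\dots,K+2$, some gadget is in stage 3. Take a component of the union that avoids $0$. The corresponding paths of that gadget have $v$ as their only outside neighbor. Hence $v$ is an AP in all these $K\ell$ rounds.

So if the staleness is less than $K\ell$, the output of $v$ at the end of epoch $K+2$ solves the communication problem.

**The simulation.** Let $t_g$ be the first round of epoch $g$. Number the nodes of each left half $1,\dots,r$, starting from the end of the path. In gadget $g$, node $j$ of a left half *belongs to Alice* from round $t_g+j-1$ on. Node $u_A$ belongs to her from round $t_1$ on. Define Bob's nodes symmetrically, and call all other nodes *common*.

Alice simulates her nodes and the common nodes. Bob simulates his nodes and the common nodes. Any randomness is public. Through the end of epoch $K+2$, the following facts hold.

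- The neighbor set of a common node does not depend on the inputs. That of a player's node depends only on that player's input.
- No node of Alice is adjacent to a node of Bob.
- Except for $u_0$ during a pulse, a node that is common in round $t+1$ has only common neighbors in round $t$.

For the last fact, ownership advances along each half by one node per round. It would reach the neighbor of the middle in round $t_g+7\ell-1$. But the edge between them is deleted before round $t_g+6\ell$.

By induction on the round, both players can therefore carry out their simulations, provided they tell each other the messages that $u_A$ and $u_B$ send to $u_0$ during pulses. This costs $2(K+2)B\le6KB$ bits. Both players learn the output of the common node $v$. We conclude that

$$\text{if (4) holds and }6KB<\chi(s),\text{ then the staleness is at least }K\ell.\tag{5}$$

**Choice of parameters.** Put $K=\lfloor\chi(s)/(8B)\rfloor$. If $K\ge1$ and (4) holds, then (5) gives staleness at least $\chi(s)\ell/(16B)$. If $K=0$, that quantity is $O(D)$, and the first part of the proof applies. In both cases the staleness is $\Omega(D+\chi(s)D/B)$.

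For part 1, take

$$s=\Big\lfloor\min\Big\{\frac{c\ell}{24},\sqrt{\frac{nB}{5\ell}}\Big\}\Big\rfloor\ge1 .$$

Then $34Ks\ell\le5s^2\ell/B\le n$, so (4) holds. Also $\chi(s)D/B=\Omega(\min\{cD^2/B,\sqrt{nD/B}\})$.

For part 2, take $s=\lfloor c\ell/24\rfloor\ge1$. Then

$$34Ks\ell\le\frac{5s^2\ell\log s}{B}\le\frac{c^2D^3\log(cD)}{B}\le n,$$

so (4) holds again. If $s\ge2$, then $\chi(s)D/B=\Omega(cD^2\log(cD)/B)$. If $s=1$, then $cD=O(1)$, and the term $D$ suffices. ∎
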